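\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp rates for Bayesian local sensitivity\\ under likelihood distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local sensitivity of a posterior expectation to a distortion of the likelihood is a posterior covariance. Di Noia, Ruggeri and Mira bounded it by $n\eps_n^2$, where $\eps_n$ is the posterior contraction rate. We show that, under standard contraction conditions, this order is never attained when $\eps_n$ is slower than the parametric rate, and we determine the exact worst-case orders. In regular parametric models the order is $(n\eps_n^2)^{1/2}$. In general models, possibly infinite-dimensional, it is $(n\eps_n^2)^{1/2}+n\eps_n^3$ for smooth functionals, and $(n\eps_n^2)^{3/4}+n\eps_n^{5/2}$ for functionals that are only Lipschitz at the true parameter. Both general rates change regime at $\eps_n=n^{-1/4}$. For every polynomial contraction rate, each bound is attained along a subsequence by a fixed model and prior. We also prove the covariance formula for every prior-integrable functional, under a condition on the distortion alone.
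\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background and contributions}
Local robustness analysis differentiates a posterior quantity along a perturbation of the modelling assumptions. For perturbations of the prior, such derivatives and their large-sample behaviour were studied by \cite{GW95} and \cite{G96}, while \cite{DGL96} also perturb the likelihood. The derivatives are typically posterior covariances; see e.g.\ \cite{GBJ18}. Distortion functions, which act by composition on a distribution function, were used by \cite{ARS16} to define classes of priors. \cite{DRM} applied them to the likelihood. Their Theorem~1 expresses the resulting sensitivity $\delta_n$ of the posterior mean of $g(\vartheta)$ as a covariance, and their Theorem~4 states that
\begin{equation}
\label{eq:old}
\delta_n=O_P(n\eps_n^2)
\end{equation}
when the posterior contracts at rate $\eps_n$. This is the right order for $\eps_n=n^{-1/2}$. For slower rates, it leaves open whether the sensitivity can diverge, and how fast.

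To our knowledge, \eqref{eq:old} is the best available bound in terms of the contraction rate. The same scaling appears in \cite{B26} for perturbations of the data in a Gibbs posterior. Sharper information is available under additional structure. \cite{GB23} expand posterior covariances in smooth parametric models with smooth positive priors, and \cite{NM26} give conditional asymptotic formulae for loss covariances in analytic singular models. Semiparametric Bernstein--von Mises theorems \citep{RR12,CR15} describe the posterior of smooth functionals, but need a change-of-measure condition on the prior that does not follow from contraction.

Our main contribution is to replace \eqref{eq:old} by the rates in Table~\ref{tab:rates}, and to prove that none of their exponents can be lowered. Each rate is $o(n\eps_n^2)$ whenever $n\eps_n^2\to\infty$, and the gain is a power of $n$ when $\eps_n=n^{-\gamma}$ with $0<\gamma<1/2$. The results cover both power distortions. The lower bounds show, in particular, that the sensitivity can diverge even in a one-parameter exponential family.

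\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
Setting & Order of $\delta_n$ & Exponent of $n$ if $\eps_n=n^{-\gamma}$\\
\hline
Earlier bound \eqref{eq:old} & $n\eps_n^2$ & $1-2\gamma$\\
General model, $g$ Lipschitz at $\theta_0$ & $(n\eps_n^2)^{3/4}+n\eps_n^{5/2}$ & $\max\{3/4-3\gamma/2,\,1-5\gamma/2\}$\\
General model, smooth $g$ & $(n\eps_n^2)^{1/2}+n\eps_n^{3}$ & $\max\{1/2-\gamma,\,1-3\gamma\}$\\
Regular parametric model & $(n\eps_n^2)^{1/2}$ & $1/2-\gamma$\\
\hline
\end{tabular}
\caption{The last three rows are proved in Theorems~\ref{thm:general} and~\ref{thm:regular}, and are sharp by Theorem~\ref{thm:lower}.}
\label{tab:rates}
\end{table}

The upper bounds rest on the idea that a posterior variance is the response of a posterior mean to a change in the data, and that a bounded mean cannot respond strongly on average. For Gaussian observations the underlying identity goes back to \cite{HN71}. Related arguments control posterior fluctuations in Bayes-optimal inference with side information \citep{M08,B19}. Here the true parameter is fixed, the prior is arbitrary and there is no side information. The predictive and true distributions then differ, and this produces the second term in the general rates.

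\subsection{Notation and setting}
Let $(P_\theta:\theta\in\Theta)$ be a model on $\mathbb R$ with jointly measurable Lebesgue densities $f_\theta$ and distribution functions $F_\theta$. Here $\Theta$ is any measurable space, and $\vartheta$ is a random parameter with prior $\Pi$. The observations $X_{1:n}$ are i.i.d.\ from $P_0=P_{\theta_0}$, and $\Pi^n$ is the posterior. The subscript $0$ refers to $\theta_0$, and $O_P$, $o_P$ refer to $P_0^n$. We write $P_\theta b=\int b\,dP_\theta$, and
\[
H(\theta)=\Big(\int(\sqrt{f_\theta}-\sqrt{f_0})^2\,dx\Big)^{1/2},\qquad
\KL(\theta)=P_0\log(f_0/f_\theta).
\]
The functional of interest is a measurable $g:\Theta\to\mathbb R^s$. For vectors, $|\cdot|$ is the Euclidean norm, $\var$ is the trace of the covariance matrix, and $\sd=\var^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $\theta$ or the data.

\subsection{Organisation of the paper}
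Section~\ref{sec:dist} treats the covariance formula. Section~\ref{sec:asymp} contains the upper bounds and Section~\ref{sec:sharp} the matching lower bounds. Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{sec:proofs}.

\section{Likelihood distortion and the covariance formula}
\label{sec:dist}
Let $(h_\alpha)$ be a family of absolutely continuous distribution functions on $[0,1]$, with $h_{\alpha_0}(u)=u$. Following \cite{DRM}, let $\Pi^n_\alpha$ be the posterior obtained when $F_\theta$ is replaced by $h_\alpha\circ F_\theta$, so that $f_\theta$ becomes $f_\theta\,h_\alpha'(F_\theta)$. The local sensitivity is
\[
\delta_n=\delta_n(g)=\frac{\partial}{\partial\alpha}\E_{\Pi^n_\alpha}[g(\vartheta)]\Big|_{\alpha=\alpha_0}.
\]
Derivatives are one-sided if $\alpha_0$ is an endpoint of the range of $\alpha$.

Theorem~1 of \cite{DRM} assumes a domination condition that involves the model, the prior, the sample and $g$ together. For almost every sample, the following condition on the distortion suffices.

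\begin{assumption}
\label{ass:envelope}
For almost every $u\in(0,1)$, the derivative $\varphi(u)=\partial_\alpha h'_\alpha(u)|_{\alpha=\alpha_0}$ exists. Moreover, $|h'_\alpha(u)-1|\le|\alpha-\alpha_0|K(u)$ for all $\alpha$ in a fixed neighbourhood of $\alpha_0$, where $\int_0^1K(u)\,du<\infty$.
\end{assumption}

We set $r_\theta(x)=\varphi(F_\theta(x))$ and $T_n(\theta)=\sum_{i=1}^n r_\theta(X_i)$.

\begin{theorem}
\label{thm:cov}
Let Assumption~\ref{ass:envelope} hold. For every model, every prior and every $g\in L^1(\Pi)$, and for Lebesgue-almost every sample with positive marginal density, $\delta_n$ exists and
\begin{equation}
\label{eq:cov}
\delta_n=\cov_{\Pi^n}[g(\vartheta),T_n(\vartheta)].
\end{equation}
\end{theorem}

The proof uses the fact that the $F_\vartheta(X_i)$ are pivotal under the joint law of parameter and data, which \cite{J07} exploited for model checking.

\begin{example}
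\label{ex:power}
The power distortion $h_\alpha(u)=u^\alpha$ has $\alpha_0=1$ and $\varphi(u)=1+\log u$. For $|\alpha-1|\le1/2$ one can take $K(u)=u^{-1/2}(1+2|\log u|)$. The distortion $1-(1-u)^\alpha$ is its mirror image. For a scale family with symmetric base distribution $F$ and bounded continuous density $f$, the skewing distortion has $h'_\alpha(u)=2F(\alpha F^{-1}(u))$ and $\alpha_0=0$. Then $\varphi=2f(0)F^{-1}$, and $K=2\|f\|_\infty|F^{-1}|$ is integrable if $F$ has a mean.
\end{example}

\begin{remark}
Integrability of $K$ cannot be weakened to $K(u)\lesssim1/u$. The censoring distortion $h_\alpha(u)=(u-\alpha)_+/(1-\alpha)$, $0\le\alpha\le1/2$, has $K(u)=2/u$ and $\varphi=1$, so the covariance in \eqref{eq:cov} is zero. Take $f_\theta(x)=e^{\theta-x}\ind\{x>\theta\}$, a Gaussian prior, $g(\theta)=\theta$ and one observation $x$. The distorted posterior is $\Pi^1$ conditioned on $\vartheta<x+\log(1-\alpha)$. If $\pi^1$ is the density of $\Pi^1$, then $\delta_1=-\pi^1(x-)(x-\E_{\Pi^1}[\vartheta])<0$.
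\end{remark}

\section{Asymptotic results}
\label{sec:asymp}
From now on $\delta_n$ denotes the covariance in \eqref{eq:cov}. Let $\eps_n\to0$ with $n\eps_n^2\ge1$, and define
\begin{equation}
\label{eq:rho}
\rho_n^2=\frac{\eps_n}{\sqrt n}+\eps_n^3=\eps_n^2\big\{(n\eps_n^2)^{-1/2}+\eps_n\big\}.
\end{equation}
Thus $\rho_n=o(\eps_n)$ as soon as $n\eps_n^2\to\infty$. Distance from $\theta_0$ is measured by a measurable function $d$ on $\Theta$ with $d\ge H$. One may take $d=H$ or, in a parametric model that is differentiable in quadratic mean, a multiple of $|\theta-\theta_0|$.

\begin{assumption}
\label{ass:phi}
The function $\varphi$ is continuously differentiable on $(0,1)$, and $|\varphi'(u)|\le L/\{u(1-u)\}$ for a constant $L$.
\end{assumption}

\begin{assumption}
\label{ass:rate}
The posterior is defined with probability tending to one, and
\[
\tau_n:=\int_{\{d>\eps_n\}}d(\theta)^2\,d\Pi^n(\theta)=O_P(\rho_n^2).
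\]
\end{assumption}

\begin{assumption}
\label{ass:either}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $|r_\theta(x)-r_0(x)|\le M(x)d(\theta)$ for all $\theta$ and all $x$ outside a $P_0$-null set, where $P_0M^2<\infty$.
\item[(b)] $\Pi(\KL\le C\eps_n^2)\ge\exp(-Cn\eps_n^2)$ for a constant $C$ and all large $n$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:phi} holds for both power distortions, and for skewing with a Gaussian, logistic or Laplace base. Assumption~\ref{ass:either}(a) is automatic if $\varphi$ is Lipschitz, because $|F_\theta-F_0|\le H(\theta)$. Assumption~\ref{ass:either}(b) is the usual prior mass condition, and requires no regularity in $\theta$.

\subsection{Rates in general models}
The key step is a finite-sample inequality. In it, a posterior variance is taken to be zero when the marginal likelihood vanishes.

\begin{proposition}
\label{prop:variance}
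Let $\nu$ be any prior concentrated on a set $B\subseteq\{H\le\eps\}$. Let $b$ be bounded and measurable, with $P_0b=0$ and $|P_\theta b|\le\Delta$ on $B$. Then the posterior $\nu^n$ satisfies
\[
\E_0\var_{\nu^n}[P_\vartheta b]\le\Delta\Big\{\Big(\frac{P_0b^2}{n}\Big)^{1/2}+18\|b\|_\infty\eps^2\Big\}.
\]
\end{proposition}

For fixed $b$ one can take $\Delta\lesssim\eps$. Hence a posterior that lies within $\eps_n$ of the truth has spread only $O_P(\rho_n)$ in any fixed linear direction. The function $T_n$ is nonlinear and depends on the data, but $T_n/n$ turns out to obey the same bound. This is our main result.

\begin{theorem}
\label{thm:general}
Let Assumptions~\ref{ass:phi}, \ref{ass:rate} and~\ref{ass:either} hold.
\begin{enumerate}
\item[(i)] We have $\sd_{\Pi^n}[T_n]=O_P(n\rho_n)$. Hence $|\delta_n(g)|\le O_P(n\rho_n)\sd_{\Pi^n}[g]$, simultaneously for all $g\in L^2(\Pi^n)$.
\item[(ii)] If $|g(\theta)-g(\theta_0)|\lesssim d(\theta)$ on $\Theta$, then
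\[
\delta_n=O_P(n\eps_n\rho_n)=O_P\big((n\eps_n^2)^{3/4}+n\eps_n^{5/2}\big).
\]
\item[(iii)] Suppose in addition that $g$ is smooth, in the sense that for a bounded measurable $\psi:\mathbb R\to\mathbb R^s$,
\[
g(\theta)-g(\theta_0)=P_\theta\psi-P_0\psi+O(d(\theta)^{3/2})\quad\text{as }d(\theta)\to0.
\]
Then
\[
\delta_n=O_P(n\rho_n^2)=O_P\big((n\eps_n^2)^{1/2}+n\eps_n^{3}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rmk:compare}
Our hypotheses are not identical to those of Theorem~4 in \cite{DRM}. We do not need a finite-dimensional parameter, a bounded $d$, or differentiability in $\theta$. On the other hand, we require $d\ge H$, we weight the posterior tail by $d^2$, and our Lipschitz bounds at $\theta_0$ hold on all of $\Theta$. The last two requirements allow a local bound to be integrated against the posterior, a step that is also taken in the proof of \eqref{eq:old}. Under Assumptions~\ref{ass:rate} and~\ref{ass:either}(a), that direct argument gives only $n\eps_n^2$ for the functionals in (ii) and (iii).

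If Assumption~\ref{ass:rate} holds only with $M_n\eps_n$ in place of $\eps_n$, for every sufficiently slowly diverging $M_n$, the conclusions are unchanged. Indeed, a sequence that is $O_P(M_n^3)$ for all such $M_n$ is $O_P(1)$.
\end{remark}

\begin{example}
Suppose that the entropy, sieve and prior mass conditions of Theorem~2.1 in \cite{GGV00} hold at a rate $\bar\eps_n\to0$ with $n\bar\eps_n^2\ge\log n$. The proof of that theorem gives $\Pi^n(H>C\bar\eps_n)=O_P(e^{-n\bar\eps_n^2})$ for large $C$. Since $H^2\le2$ and $\rho_n^2\ge1/n$, Assumptions~\ref{ass:rate} and~\ref{ass:either}(b) hold with $d=H$ and $\eps_n=C\bar\eps_n$. For instance, a logistic Gaussian process prior matched to a $\beta$-smooth log-density on $[0,1]$ has $\bar\eps_n\asymp n^{-\beta/(2\beta+1)}$ \citep{VZ08}. Let $\beta\ge1/2$ and let $g$ be the population mean. Under power distortion, Theorem~\ref{thm:general} gives $\delta_n=O_P(n^{1/(4\beta+2)})$, whereas $n\eps_n^2\asymp n^{1/(2\beta+1)}$.
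\end{example}

\subsection{Rates in regular parametric models}
In a regular model, slow contraction arises when the prior puts little mass near $\theta_0$. The term $\eps_n^3$ in \eqref{eq:rho} can then be removed, without any smoothness of the prior.

\begin{assumption}
\label{ass:regular}
The set $\Theta\subseteq\mathbb R^k$ contains an open ball $V$ centred at $\theta_0$ on which $\{x:f_\theta(x)>0\}$ does not depend on $\theta$. For $x$ in this set, $\theta\mapsto\log f_\theta(x)$ is continuously differentiable on $V$ and $|\nabla_\theta\log f_\theta(x)|\le\Lambda(x)$, where $P_0e^{c\Lambda}<\infty$ for some $c>0$. The Fisher information at $\theta_0$ is nonsingular.
\end{assumption}

This holds at every interior point of a minimal exponential family, and so for the Gamma, LogNormal and Exponential models. It implies $H(\theta)\le C_0|\theta-\theta_0|$ on $\Theta$ for some $C_0\ge1$.

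\begin{theorem}
\label{thm:regular}
Let Assumptions~\ref{ass:phi}--\ref{ass:regular} hold with $d(\theta)=C_0|\theta-\theta_0|$ and $\tau_n=O_P(\eps_n/\sqrt n)$. If $g$ is Lipschitz on $V$ and $|g(\theta)-g(\theta_0)|\lesssim d(\theta)$ on $\Theta$, then
\[
\delta_n=O_P\big((n\eps_n^2)^{1/2}\big).
\]
\end{theorem}

\section{Sharpness of the rates}
\label{sec:sharp}
The three rates are attained for every non-trivial distortion in our class. This remains so when both alternatives of Assumption~\ref{ass:either} hold and the posterior tail is exponentially small.

\begin{theorem}
\label{thm:lower}
Let $\varphi$ be non-constant and satisfy Assumption~\ref{ass:phi}, and let $0<\gamma<1/2$. For each statement below there are a model, a point $\theta_0$ and a prior, none depending on $n$, for which Assumptions~\ref{ass:rate}, \ref{ass:either}(a) and~\ref{ass:either}(b) hold with
\[
d\asymp H,\qquad \eps_n\asymp n^{-\gamma},\qquad \tau_n=O_P\big(\exp(-n^{1-2\gamma})\big),
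\]
and for which the statement is true for some $c>0$.
\begin{enumerate}
\item[(i)] There are bounded functionals $g_1$ and $g_2$, satisfying the conditions of Theorem~\ref{thm:general}(iii) and (ii) respectively, such that
\[
\limsup_{n\to\infty}P_0^n\big(|\delta_n(g_1)|\ge cn\rho_n^2,\ \ |\delta_n(g_2)|\ge cn\eps_n\rho_n\big)\ge4/5.
\]
\item[(ii)] The model is a one-parameter exponential family, its mean parameter $g_1$ satisfies all hypotheses of Theorem~\ref{thm:regular}, and
\[
\limsup_{n\to\infty}P_0^n\big(|\delta_n(g_1)|\ge c(n\eps_n^2)^{1/2}\big)\ge4/5.
\]
\end{enumerate}
\end{theorem}

The two terms of $\rho_n^2$ come from different constructions. In the first, the prior cancels most of the curvature of the log-likelihood. The posterior mean then crosses an interval of length $\eps_n$ while a sufficient count varies over its natural range $\sqrt n$, and the posterior variance has order $\eps_n/\sqrt n$. In the second, the densities vanish on finely scattered sets of mass about $\eps_n^2$. Which of these sets contain no observation reveals the count to within $\eps_n^{-2}$. The crossing can then be repeated on each window of that length, which gives a variance of order $\eps_n^3$. Using such rough densities to track the sample is in the spirit of the inconsistency example of \cite{BSW99}, although our posterior is consistent.

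\section{Discussion}
\label{sec:disc}
A contraction rate bounds both the displacement of the posterior and its spread, whereas local sensitivity depends only on the spread. Separating the two gives the rates of Table~\ref{tab:rates}, and Theorem~\ref{thm:lower} shows that contraction and prior mass conditions alone cannot give better exponents. The priors in that theorem are deliberately irregular, so particular priors used in practice may be much less sensitive.

At $\eps_n=n^{-1/2}$ all our bounds reduce to $O_P(1)$, in agreement with \cite{DRM}, and we do not address their central limit theorem. Our results concern real-valued i.i.d.\ observations from a well-specified model. Proposition~\ref{prop:variance} uses the closeness of the predictive distribution to $P_0$, so misspecified models would need a different argument.

\appendix
\section{Proofs}
\label{sec:proofs}
\subsection*{Proofs for Section~\ref{sec:dist}}
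\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Set $K=\infty$ at $0$, at $1$ and on the exceptional null set of Assumption~\ref{ass:envelope}. Let
\[
J_\alpha(\theta)=\prod_{i=1}^nh'_\alpha(F_\theta(x_i)),\qquad
G(\theta)=\prod_{i=1}^n\{1+K(F_\theta(x_i))\}.
\]
Since $F_\theta(X)$ is uniform under $P_\theta$,
\[
\iint(1+|g|)\,G\prod_{i=1}^nf_\theta(x_i)\,dx_{1:n}\,d\Pi(\theta)
=(1+\E_\Pi|g|)\Big(1+\int_0^1K\Big)^n<\infty.
\]
So $(1+|g|)G\in L^1(\Pi^n)$ for almost every sample with positive marginal density. Fix such a sample. Expanding the product gives $|J_\alpha-1|\le|\alpha-\alpha_0|G$ for $\alpha$ near $\alpha_0$. Wherever $G<\infty$, we also have $(J_\alpha-1)/(\alpha-\alpha_0)\to T_n$. Dominated convergence allows us to differentiate the numerator and denominator of $\E_{\Pi^n_\alpha}[g]=\E_{\Pi^n}[gJ_\alpha]/\E_{\Pi^n}[J_\alpha]$, and the quotient rule gives \eqref{eq:cov}.
\end{proof}

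\subsection*{Proofs for Section~\ref{sec:asymp}}
\begin{proof}[Proof of Proposition~\ref{prop:variance}]
We may assume that $\nu$ has an atom at $\theta_0$. Indeed, adding an atom preserves the hypotheses. As its mass tends to zero, the posterior variance converges almost surely to the original one, and it is bounded by $\Delta^2$. With the atom, all posteriors are almost surely defined.

Let $\zeta(\theta)=P_\theta b$, let $m_n=\E_{\nu^n}[\zeta]$, and let $\bar f(x)=\E_{\nu^n}[f_\vartheta(x)]$ be the predictive density. Define
\[
D(x)=\frac{\E_{\nu^n}[(\zeta-m_n)f_\vartheta(x)]}{\bar f(x)},
\]
with $D=0$ where $\bar f=0$. Bayes' rule and Fubini's theorem give
\[
m_{n+1}-m_n=D(X_{n+1}),\qquad \var_{\nu^n}[\zeta]=\int Db\bar f\,dx.
\]
Now $b(X_{n+1})$ is centred and independent of $m_n$, while $m_{n+1}$ is symmetric in the observations and bounded by $\Delta$. Therefore
\[
\E_0\int Dbf_0\,dx=\E_0[m_{n+1}b(X_{n+1})]
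=\E_0\Big[\frac{m_{n+1}}{n+1}\sum_{i=1}^{n+1}b(X_i)\Big]
\le\Delta\Big(\frac{P_0b^2}{n}\Big)^{1/2}.
\]
It follows that
\begin{equation}
\label{eq:onestep}
\E_0\var_{\nu^n}[\zeta]\le\Delta\Big(\frac{P_0b^2}{n}\Big)^{1/2}+\|b\|_\infty\E_0\int|D|\,|\bar f-f_0|\,dx.
\end{equation}

Put $\omega^2=\E_{\nu^n}[(\sqrt{f_\vartheta}-\sqrt{f_0})^2]$ and $y=\bar f^{1/2}+f_0^{1/2}$, both functions of $x$. Then $\int\omega^2dx\le\eps^2$. The Cauchy--Schwarz and Minkowski inequalities give
\[
|\bar f-f_0|\le\E_{\nu^n}|f_\vartheta-f_0|\le\omega y,\qquad y\le2\bar f^{1/2}+\omega.
\]
Clearly $|D|\le2\Delta$. We may subtract $f_0$ from $f_\vartheta$ in the definition of $D$, so also $|D|\bar f\le2\Delta\omega y$. Where $\bar f>0$ and $\omega\le\bar f^{1/2}$, this gives $|D||\bar f-f_0|\le2\Delta\omega^2y^2/\bar f\le18\Delta\omega^2$. Elsewhere $y\le3\omega$, and $|D||\bar f-f_0|\le6\Delta\omega^2$. Inserting these bounds in \eqref{eq:onestep} proves the claim.
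\end{proof}

For the rest of this subsection we write $\eps=\eps_n$, take $n$ large enough that $\eps<1/4$, and set $B=\{d\le\eps\}$. Let $\|\cdot\|$ be the norm of $L^2(\Pi^n)$. The symbols $\var_B$ and $\sd_B$ refer to $\Pi^n(\cdot\,|B)$, and are zero if $\Pi^n(B)=0$. Since $\Pi^n(\cdot\,|B)$ is the posterior for the prior $\Pi(\cdot\,|B)$, Proposition~\ref{prop:variance} applies to $\var_B$.

We use three elementary facts. First,
\begin{equation}
\label{eq:localise}
|Y|\le A(d\vee\eps)\quad\Longrightarrow\quad \var_{\Pi^n}[Y]\le\var_B[Y]+4A^2\tau_n.
\end{equation}
To see this, centre $Y$ at its conditional mean on $B$, or at zero if $\Pi^n(B)=0$. The centred function is bounded by $2Ad$ on $B^c$. Second, the identity $f_\theta-f_0=2\sqrt{f_0}(\sqrt{f_\theta}-\sqrt{f_0})+(\sqrt{f_\theta}-\sqrt{f_0})^2$ and the triangle inequality in $L^2$ give, for bounded $b$ and Borel sets $E$,
\begin{equation}
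\label{eq:hell}
|P_\theta b-P_0b|\le2(P_0b^2)^{1/2}H+\|b\|_\infty H^2,\qquad
|P_\theta(E)^{1/2}-P_0(E)^{1/2}|\le H.
\end{equation}
Third, for $t,u,v>0$,
\begin{equation}
\label{eq:log}
|\sqrt t-\sqrt u|\le v\quad\Longrightarrow\quad|\log t-\log u|\le4v/\sqrt u+\log_+(v^2/t).
\end{equation}
If $t\ge u$, the left-hand side is at most $2\log(1+v/\sqrt u)$. If $t<u$, put $t'=t\vee v^2$. Then $\sqrt{t'}\ge(\sqrt u-v)\vee v\ge\sqrt u/2$, so $\log(u/t')\le2v/\sqrt{t'}\le4v/\sqrt u$, while $\log(t'/t)=\log_+(v^2/t)$.

The variables $U_i=F_0(X_i)$ are i.i.d.\ uniform. Define
\[
\bar U_i=U_i\wedge(1-U_i),\quad w_i=U_i^{-1/2}+(1-U_i)^{-1/2},\quad W=\sum_{i=1}^nw_i,\quad I=\{i:\bar U_i\ge4\eps^2\}.
\]
Then $\E_0W=4n$ and $\E_0\sum_{i\notin I}w_i\le16n\eps$. Let $v(\theta)=H(\theta)\vee\eps$. Assumption~\ref{ass:phi} gives $|\varphi(t)-\varphi(u)|\le L|\logit t-\logit u|$. Hence, by \eqref{eq:hell} and \eqref{eq:log},
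\begin{equation}
\label{eq:rbound}
|r_\theta(X_i)-r_0(X_i)|\le L\{4v(\theta)w_i+R_i(\theta)\},
\end{equation}
where
\[
R_i(\theta)=\log_+\frac{v(\theta)^2}{F_\theta(X_i)}+\log_+\frac{v(\theta)^2}{1-F_\theta(X_i)}.
\]
Almost surely, $0<F_\theta(X_i)<1$ for $\Pi^n$-almost all $\theta$, by Fubini's theorem. The next lemma disposes of distant parameters and extreme observations.

\begin{lemma}
\label{lem:tails}
Under Assumptions~\ref{ass:phi}--\ref{ass:either},
\[
\|(T_n-T_n(\theta_0))\ind_{B^c}\|\le O_P(n)\,\tau_n^{1/2}+4L,\qquad
\Big\|\ind_B\sum_{i\notin I}\{r_\vartheta(X_i)-r_0(X_i)\}\Big\|=O_P(n\eps^2).
\]
\end{lemma}
\begin{proof}
Under Assumption~\ref{ass:either}(a), the two norms are at most $\tau_n^{1/2}\sum_iM(X_i)$ and $\eps\sum_{i\notin I}M(X_i)$. The first sum is $O_P(n)$. The second has mean at most $n(8\eps^2P_0M^2)^{1/2}$, by the Cauchy--Schwarz inequality.

Under Assumption~\ref{ass:either}(b), we use a change of measure as in \cite{GGV00}. Let $\ell(\theta)=\sum_i\log(f_0/f_\theta)(X_i)$ and $Z_n=\int e^{-\ell}d\Pi$. Since $(-\ell)_+\le e^{-\ell}$, we have $\E_0\ell(\theta)_+\le n\KL(\theta)+1$. Jensen's inequality on $\mathcal K=\{\KL\le C\eps^2\}$ gives
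\[
\log_+(1/Z_n)\le Cn\eps^2+\int\ell_+\,d\Pi(\cdot\,|\mathcal K)=O_P(n\eps^2).
\]
If $U$ is uniform, then $\E\exp\{\frac12\log_+(v^2/U)\}\le1+v^2$ for every $v>0$. By the Cauchy--Schwarz inequality, $e^{R_i(\theta)/4}$ therefore has mean at most $1+v(\theta)^2$ under $P_\theta$. Put $R=\sum_iR_i$ and $S=R/4-nv^2$. Then
\[
\E_0\big[Z_n\E_{\Pi^n}e^S\big]\le\int\E_\theta[e^{S(\theta)}]\,d\Pi(\theta)\le1.
\]
By Markov's inequality, $c_n:=\log_+\E_{\Pi^n}e^S=O_P(n\eps^2)$. As $x_+^2\le e^x$, we obtain
\[
R\le4nv^2+4c_n+4(S-c_n)_+,\qquad\|(S-c_n)_+\|\le1.
\]
On $B$ we have $v=\eps$, so $\|R\ind_B\|=O_P(n\eps^2)$. On $B^c$ we have $v\le d\wedge\sqrt2$, and $\Pi^n(B^c)\le\tau_n/\eps^2$. Thus $\|R\ind_{B^c}\|\le(6n+4c_n/\eps)\tau_n^{1/2}+4$. Both claims now follow from \eqref{eq:rbound} and the bounds on the means of $W$ and $\sum_{i\notin I}w_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
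(i) Let $Y(\theta)=\ind_B(\theta)\sum_{i\in I}\{r_\theta(X_i)-r_0(X_i)\}$. Since $\eps^2\le\rho_n$ and $n\rho_n\ge1$, Lemma~\ref{lem:tails} gives $\|T_n-T_n(\theta_0)-Y\|=O_P(n\rho_n)$. For $\theta\in B$ and $i\in I$, \eqref{eq:hell} implies
\begin{equation}
\label{eq:window}
F_\theta(X_i)\ge U_i/4\ge\eps^2,\qquad1-F_\theta(X_i)\ge(1-U_i)/4\ge\eps^2.
\end{equation}
So $R_i(\theta)=0$ for these $\theta$ and $i$, and $|Y|\le4LW\eps$ by \eqref{eq:rbound}. In view of \eqref{eq:localise}, it suffices to prove that $\E_0\sd_B[Y]\lesssim n\rho_n$.

On the interval $[U_i/4,\,1-(1-U_i)/4]$ we have $|\varphi'|\le8L/\bar U_i$. By \eqref{eq:window} and Minkowski's inequality,
\[
\sd_B[Y]\le8L\sum_{i\in I}\bar U_i^{-1}\sd_B[F_\vartheta(X_i)].
\]
We replace the random points $X_i$ by a deterministic grid. For $1\le j<n$, choose $y_j$ with $F_0(y_j)=j/n$, and put
\[
u_j=\{j\wedge(n-j)\}/n,\qquad s_j=\sd_B[F_\vartheta(y_j)].
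\]
Let $N_j$ be the number of observations in $(y_j,y_{j+1}]$, where $y_n=\infty$. Then $\E_0N_j^2\le2$. By \eqref{eq:hell}, this cell has $P_\theta$-probability at most $(n^{-1/2}+\eps)^2\le4\eps^2$ for $\theta\in B$. Every $X_i$ with $i\in I$ lies in some cell $j$, and then $|u_j-\bar U_i|\le1/n\le\bar U_i/4$. Consequently,
\begin{equation}
\label{eq:grid}
\sd_B[Y]\le10L\sum_{j:\,u_j\ge\eps^2}N_ju_j^{-1}(s_j+4\eps^2).
\end{equation}
For such $j$, apply Proposition~\ref{prop:variance} to $b=\ind_{(-\infty,y_j]}-j/n$. Here $P_0b^2\le u_j$ and $\|b\|_\infty\le1$, so \eqref{eq:hell} allows $\Delta=3\eps\sqrt{u_j}$. Hence
\[
\E_0s_j^2\le3\eps\sqrt{u_j}\,\{(u_j/n)^{1/2}+18\eps^2\}\le54\sqrt{u_j}\,\rho_n^2.
\]
Also $\eps^4\le\sqrt{u_j}\,\eps^3\le\sqrt{u_j}\,\rho_n^2$. Applying the Cauchy--Schwarz inequality to each term of \eqref{eq:grid} yields
\[
\E_0\sd_B[Y]\lesssim\rho_n\sum_{j=1}^{n-1}u_j^{-3/4}\lesssim n\rho_n.
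\]
This bounds $\sd_{\Pi^n}[T_n]$. The bound on $\delta_n$ follows from $|\delta_n|\le\sd_{\Pi^n}[g]\sd_{\Pi^n}[T_n]$.

(ii) We have $\var_{\Pi^n}[g]\lesssim\eps^2+\tau_n=O_P(\eps^2)$, and (i) applies.

(iii) Apply Proposition~\ref{prop:variance} to each coordinate of $\psi-P_0\psi$, with $\Delta\lesssim\eps$. This gives $\E_0\var_B[P_\vartheta\psi]\lesssim\rho_n^2$. On $B$, the remainder in the expansion of $g$ is $O(\eps^{3/2})=O(\rho_n)$. By \eqref{eq:localise}, $\var_{\Pi^n}[g]=O_P(\rho_n^2)$, and (i) applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Shrink $V$ so that its radius $r$ satisfies $P_0[(1+\Lambda^4)e^{3r\Lambda}]<\infty$. On $V$ we have $|\log(f_\theta/f_0)|\le\Lambda|\theta-\theta_0|$. By dominated convergence, $\theta\mapsto F_\theta(x)$ is continuously differentiable on $V$, with uniformly bounded gradient
\[
\nabla_\theta F_\theta(x)=\int_{-\infty}^x\nabla_\theta\log f_\theta\,dP_\theta.
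\]
At $\theta_0$ these vectors span $\mathbb R^k$ as $x$ varies. Otherwise a non-trivial linear combination of the scores would integrate to zero on every half-line, and so vanish $P_0$-almost surely, contradicting nonsingularity. Choose $y_1,\dots,y_k$ at which the gradients are linearly independent. After shrinking $V$ again,
\begin{equation}
\label{eq:coords}
|\theta-\theta'|^2\lesssim\sum_{j=1}^k|F_\theta(y_j)-F_{\theta'}(y_j)|^2,\qquad\theta,\theta'\in V.
\end{equation}

For large $n$ we have $\eps<r$, and $B\subseteq V$ is a ball of radius at most $\eps$. Put $V_n=\var_B[\vartheta]$. We claim that $\E_0V_n\lesssim\eps/\sqrt n$. This is trivial if $\Pi(B)=0$. Otherwise the posteriors for $\nu=\Pi(\cdot\,|B)$ are almost surely defined, so \eqref{eq:onestep} holds for this prior. Apply it to $b=\ind_{(-\infty,y_j]}-F_0(y_j)$, with $\Delta\lesssim\eps$. On $B$, the function $\zeta$ is Lipschitz, and $\theta\mapsto f_\theta(x)$ has Lipschitz constant at most $\Lambda e^{\eps\Lambda}f_0$. Moreover $\bar f\ge e^{-\eps\Lambda}f_0$. Bounding the covariance in the definition of $D$ by the product of standard deviations, we find
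\[
|D|\lesssim V_n\Lambda e^{2\eps\Lambda},\qquad|\bar f-f_0|\le\eps\Lambda e^{\eps\Lambda}f_0.
\]
Together with \eqref{eq:coords}, applied to two independent posterior draws, this gives
\[
\E_0V_n\lesssim\sum_{j=1}^k\E_0\var_B[F_\vartheta(y_j)]\lesssim\eps/\sqrt n+\eps\E_0V_n.
\]
Since $\eps\to0$ and $V_n$ is bounded, the claim follows.

Next, H\"older's inequality gives, for $\theta\in V$,
\[
|\nabla_\theta F_\theta(x)|\le(P_\theta\Lambda^4)^{1/4}F_\theta(x)^{3/4},\qquad
F_0(x)^2\le F_\theta(x)P_0(f_0/f_\theta)\lesssim F_\theta(x).
\]
Hence $|\nabla_\theta\log F_\theta(x)|\lesssim F_0(x)^{-1/2}$, and likewise for the survival functions. By Assumption~\ref{ass:phi}, $T_n$ is Lipschitz on $V$ with constant $O(W)=O_P(n)$. Applying \eqref{eq:localise} to $(T_n-T_n(\theta_0))\ind_B$, and using the first bound of Lemma~\ref{lem:tails}, we get
\[
\sd_{\Pi^n}[T_n]\le O_P(n)(V_n+\tau_n)^{1/2}+4L.
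\]
By \eqref{eq:localise} we also have $\var_{\Pi^n}[g]\lesssim V_n+\tau_n=O_P(\eps/\sqrt n)$. The product of the two standard deviations is therefore $O_P(\sqrt n\,\eps)$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:sharp}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two constructions in parallel. Construction~I proves (ii) for every $\gamma$, and (i) for $\gamma\ge1/4$. Construction~II is used only for $\gamma<1/4$, and proves (i) in that case.

\medskip\noindent\emph{Step 1: the densities.}
By Assumption~\ref{ass:phi}, $\varphi$ grows at most logarithmically at $0$ and $1$. As it is not constant, there is $a\in(0,1)$ with
\[
\beta_a:=\int_0^1\varphi'(u)(u\wedge a-au)\,du=a\int_0^1\varphi-\int_0^a\varphi\ne0.
\]
Let $A=(0,a]$, and let $N$ be the number of observations in $A$. For $|t|<1$ and $x\in(0,1)$, put
\[
f_t(x)=\frac{e^{t\ind_A(x)}}{z(t)},\qquad z(t)=1-a+ae^t,\qquad p(t)=P_t(A)=\frac{ae^t}{z(t)}.
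\]
The true parameter is $t=0$, so $P_0$ is uniform. Write $\kappa(t)=\log z(t)-at=\KL(t)$. We have $\kappa(t)\le t^2/8$. For some $c_1>0$ we also have $\kappa(t)\ge c_1t^2$ and $p'(t)\ge c_1$ on $(-1,1)$.

The derivative $\partial_tF_t(x)$ equals $F_t(x)(1-p(t))$ for $x\le a$, and $(1-F_t(x))p(t)$ for $x>a$. Thus $|\partial_t\logit F_t(x)|\le1$, and $\partial_tr_t(x)$ is continuous in $t$ and bounded by $L$. Its $P_0$-mean at $t=0$ is $\beta_a$. Put $\eta=\eta_n=n^{-\gamma}$. Dominated convergence gives $P_0\sup_{|t|\le3\eta}|\partial_tr_t-(\partial_tr_t)_{t=0}|\to0$. By the law of large numbers,
\begin{equation}
\label{eq:slope}
\sup_{|t|\le3\eta}|T_n'(t)/n-\beta_a|=o_P(1).
\end{equation}

For Construction~II we add further densities. For integers $q\ge2$ and $l\ge1$, let $A_{q,l}$ be the set of $x\in A$ such that the $l$th base-$q$ digit of $x/a$ is $q-1$. Let $\lambda=-\log(1-1/q)\in[1/q,2/q]$. For $\theta=(t,q,l)$ define
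\[
f_\theta=f_t\,\big(\ind_{A^c}+e^\lambda\ind_{A\setminus A_{q,l}}\big).
\]
This is a density with $P_\theta(A)=p(t)$, and its squared Hellinger distance from $f_t$ is at most $2/q$. We have $F_\theta=F_t$ on $[a,1)$. Since $A_{q,l}$ occupies the last fraction $1/q$ of each of its periods, $F_t\le F_\theta\le(e^\lambda F_t)\wedge p(t)$ on $A$. Hence
\begin{equation}
\label{eq:holes}
\|r_\theta-r_t\|_\infty\le L\|\logit F_\theta-\logit F_t\|_\infty\lesssim1/q.
\end{equation}
In Construction~I, $\Theta=(-1,1)$. In Construction~II, $\Theta$ also contains the triples with $1/q\le t^2$. In both cases set $d(\theta)=3|t|$. Since $H(t)^2\le\kappa(t)$, we have $c_1|t|\le|p(t)-a|\le H(\theta)\le d(\theta)$. Assumption~\ref{ass:either}(a) holds with $M$ constant, by \eqref{eq:holes} and $|\partial_tr_t|\le L$.

\medskip\noindent\emph{Step 2: a prior component for sample size $n$.}
For a finite measure $\nu$ on $\Theta$, write $Z(\nu)=\int\prod_if_\theta(X_i)\,d\nu(\theta)$, so that $\E_0Z(\nu)=\nu(\Theta)$. Let $n$ be large. Put $w=\sqrt n$ in Construction~I, and $w=q=\lceil\eta^{-2}\rceil$ in Construction~II. Let $\sigma^2=\sigma_n^2=\eta/(4w)$. Then $\sigma^2\asymp\eta/\sqrt n$ and $\sigma^2\asymp\eta^3$ respectively, and $\sigma=o(\eta)$ in both cases. For real $m$ define
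\[
\mu_m(dt)=z(t)^n\exp\Big\{-mt-\frac{(t-2\eta)^2}{2\sigma^2}\Big\}\ind\{\eta\le t\le3\eta\}\,dt.
\]
If $m\ge na-n\eta^2$, its mass is at most $\exp(9n\eta^2/8+3n\eta^3)\le e^{2n\eta^2}$. Multiplying $\mu_m$ by the likelihood $e^{tN}z(t)^{-n}$ gives
\begin{equation}
\label{eq:normal}
\exp\Big\{t(N-m)-\frac{(t-2\eta)^2}{2\sigma^2}\Big\}\ind\{\eta\le t\le3\eta\}\,dt.
\end{equation}
Its normalisation $Q_m$ is the law $\mathcal N(2\eta+\sigma^2(N-m),\sigma^2)$ truncated to $[\eta,3\eta]$. If $|N-m|\le2w$, both truncation points are at least $\eta/2$ away from the Gaussian mean. In that case the mass of \eqref{eq:normal} is at least $\sigma e^{-6\eta w}=e^{-o(n\eta^2)}$.

In Construction~I, let $\nu_n=e^{-6n\eta^2}\mu_{na}$ and $m^*=na$. Then $\nu_n$ has mass at most one. By Chebyshev's inequality, $|N-m^*|\le2w$ with probability at least $15/16$.

In Construction~II, let $m_l=\lambda^{-1}\log l$ and $l_0=\lceil\exp\{\lambda(na-n\eta^2)\}\rceil$. Define $\nu_n$ on the triples $(t,q,l)$, with the above value of $q$, by
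\[
\nu_n(dt,\{q\},\{l\})=e^{-6n\eta^2}e^{-(m_l-na)}\mu_{m_l}(dt),\qquad l\ge l_0.
\]
These triples satisfy $1/q\le\eta^2\le t^2$. We have $m_{l_0}\ge na-n\eta^2$ and $l_0\le2e^{2n\eta^2}$, so
\[
\sum_{l\ge l_0}e^{-(m_l-na)}\le e^{n\eta^2}\sum_{l\ge l_0}(l_0/l)^{1/\lambda}\le2l_0e^{n\eta^2}\le4e^{3n\eta^2}.
\]
Thus $\nu_n$ again has mass at most one for large $n$.

Call $l$ \emph{empty} if $A_{q,l}$ contains no observation. The likelihood of $(t,q,l)$ is $e^{\lambda N}e^{tN}z(t)^{-n}$ if $l$ is empty, and zero otherwise. The digits of a uniform variable are independent. Hence, given $N$, the indices are empty independently of one another, each with probability $\varpi=e^{-\lambda N}$. Let $J$ be the first empty index with $J\ge l_0$, and set $m^*=m_J$. Since $\gamma<1/4$, we have $\sqrt n=o(n\eta^2)$ and $\lambda n\eta^2\to\infty$. Therefore
\[
\varpi\le\varpi l_0\le2\exp\{-\lambda(N-na+n\eta^2)\}=o_P(1).
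\]
Given $N$, the variable $J-l_0$ is geometric with parameter $\varpi$. So $\varpi J$ converges in law to a standard exponential variable. Now $m^*-N=\lambda^{-1}\log(\varpi J)$ and $\lambda^{-1}\le w$, whence
\[
\liminf_nP_0^n(|N-m^*|\le2w)\ge\exp(-e^{-2})-\exp(-e^2)>0.87.
\]
The mass of \eqref{eq:normal} decreases in $m$, because $t>0$. Under $\nu_n$, the posterior odds of $\{l\ne J\}$ against $\{l=J\}$ are therefore at most
\begin{equation}
\label{eq:odds}
\sum_{l>J}\ind\{l\text{ empty}\}(J/l)^{1/\lambda}=O_P(\eta^2).
\end{equation}
The last bound holds because, given $(N,J)$, the sum has mean at most $\varpi J/(\lambda^{-1}-1)$.

In both constructions, let $\mathcal E_n=\{|N-m^*|\le2w\}$. We have shown that $\liminf_nP_0^n(\mathcal E_n)>4/5$. On $\mathcal E_n$ we have $m^*-na=o_P(n\eta^2)$. Keeping only the term with $m=m^*$ therefore gives
\begin{equation}
\label{eq:evidence}
Z(\nu_n)\ge e^{-7n\eta^2}\quad\text{on $\mathcal E_n$, outside an event of probability $o(1)$.}
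\end{equation}

\medskip\noindent\emph{Step 3: a fixed prior and its contraction rate.}
Let $R_0=(20/c_1)^{1/2}$ and $K_0=10R_0^{1/\gamma-2}$. Let $G$ be the measure on the parameters $t\in(0,1)$ of the exponential family given by $G((0,t])=\exp(-K_0t^{2-1/\gamma})$. Choose integers $n_0<n_1<\cdots$, with $n_0$ large, such that $n_{j-1}\le n_j^{1-2\gamma}$ and the intervals $[\eta_{n_j},3\eta_{n_j}]$ are disjoint. Note that $\eta_{n_j}/\eta_{n_{j-1}}\to0$. The prior $\Pi$ is the normalisation of the finite measure
\[
\widetilde\Pi=G+\sum_{j\ge1}e^{-n_{j-1}}\nu_{n_j}.
\]
For all large $n$ we have $G((0,\eta])=e^{-K_0n\eta^2}$. This proves Assumption~\ref{ass:either}(b) for any $\eps_n\asymp\eta_n$. The log-likelihood of $t$ is $t(N-na)-n\kappa(t)$. With probability tending to one it is at least $-n\eta^2$ on $(0,\eta]$, and then $Z(\widetilde\Pi)\ge e^{-(K_0+1)n\eta^2}$.

The event $\mathcal A_n=\{N\le na+n\eta\}$ has $P_0^n$-probability tending to one. Choose $M_0\ge1$ with $c_1M_0>1$ and $2(c_1M_0-1)^2\ge K_0+2$. Hoeffding's inequality gives $P_\theta^n(\mathcal A_n)\le e^{-(K_0+2)n\eta^2}$ for every $\theta$ with $t>M_0\eta$. By Fubini's theorem,
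\[
\E_0\big[\ind_{\mathcal A_n}Z(\widetilde\Pi|_{\{t>M_0\eta\}})\big]\lesssim e^{-(K_0+2)n\eta^2}.
\]
Hence, along the whole sequence,
\begin{equation}
\label{eq:contract}
\Pi^n(t>M_0\eta)=O_P(e^{-n\eta^2}).
\end{equation}
The prior charges only $t>0$, and $d\le3$. So the stated bound on $\tau_n$ holds with $\eps_n=3M_0\eta_n$.

\medskip\noindent\emph{Step 4: the posterior at $n=n_j$.}
By \eqref{eq:evidence} and $n_{j-1}\le n\eta^2$, the $j$th component contributes at least $e^{-8n\eta^2}$ to $Z(\widetilde\Pi)$ on $\mathcal E_n$, outside an event of probability $o(1)$. The later components contribute at most $2e^{-n}$ in expectation. For large $j$, the earlier components lie in $\{t>M_0\eta\}$ and are covered by \eqref{eq:contract}. For $G$, we use
\[
t(N-na)-n\kappa(t)\le\frac{(N-na)^2}{2c_1n}-\frac{c_1nt^2}{2}
\]
and split the integral at $R_0\eta$, to obtain
\[
Z(G)\le O_P(1)\big\{G((0,R_0\eta])+e^{-c_1R_0^2n\eta^2/2}\big\}=O_P(e^{-10n\eta^2}).
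\]
On $\mathcal E_n$, the total posterior weight of $G$ and of all components other than the $j$th is therefore $O_P(e^{-n\eta^2})$.

\medskip\noindent\emph{Step 5: the sensitivity at $n=n_j$.}
Let $g_1(\theta)=P_\theta(A)=p(t)$. Define $g_2:\Theta\to\mathbb R^2$ by
\[
g_2(\theta)=\eta_{n_i}\big(\cos(t/\sigma_{n_i}),\,\sin(t/\sigma_{n_i})\big)\quad\text{if }t\in[\eta_{n_i},3\eta_{n_i}]\text{ for some }i\ge1,
\]
and $g_2=0$ otherwise. Both satisfy $|g(\theta)-g(\theta_0)|\le d(\theta)$. The functional $g_1$ is smooth with $\psi=\ind_A$, and it is Lipschitz in $t$. In Construction~I, the family also satisfies Assumption~\ref{ass:regular}.

Let $g$ be either functional, and work on $\mathcal E_n$. Since $g$ and $(T_n-T_n(\theta_0))/n$ are bounded, discarding the negligible components of Step~4 changes $\delta_n$ by $O_P(ne^{-n\eta^2})=o_P(1)$. In Construction~I, what remains is exactly $Q_{m^*}$.

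Construction~II needs two more reductions. On the support of $\nu_n$ we have $|g-g(\theta_0)|\lesssim\eta$ and $|T_n-T_n(\theta_0)|\lesssim n\eta$. By \eqref{eq:odds}, conditioning on $l=J$ therefore changes the covariance by $O_P(n\eta^4)=o_P(n\sigma^2)$. The conditional law of $t$ is $Q_{m^*}$. By \eqref{eq:holes}, replacing $T_n(t,q,J)$ with $T_n(t)$ changes the covariance by at most $O(n\eta^2)\sd_{Q_{m^*}}[g]$, and $\eta^2=o(\sigma)$.

Write $Q=Q_{m^*}$. Its truncation points are at least $\eta/(2\sigma)\to\infty$ standard deviations from the Gaussian mean, so $\var_Q[t]=(1+o(1))\sigma^2$ uniformly on $\mathcal E_n$. By \eqref{eq:slope}, the function $T_n(t)-n\beta_at$ has Lipschitz constant $o_P(n)$ on $[\eta,3\eta]$. As $n\sigma^2\to\infty$, both constructions give
\[
\delta_n(g)=n\beta_a\cov_Q[g,t]+o_P(n\sigma)\sd_Q[g]+o_P(n\sigma^2).
\]
For $g_1$, we have $\sd_Q[g_1]\lesssim\sigma$ and $\cov_Q[g_1,t]=\{a(1-a)+o(1)\}\sigma^2$. For $g_2$, we have $\sd_Q[g_2]\le\eta$. Identify $\mathbb R^2$ with $\mathbb C$, and recall that a standard Gaussian $\xi$ satisfies $\E[\xi e^{\mathrm i\xi}]=\mathrm ie^{-1/2}$. The Gaussian mean only rotates $g_2$, so $|\cov_Q[g_2,t]|=\{e^{-1/2}+o(1)\}\eta\sigma$. Consequently, on $\mathcal E_n$ and along $n=n_j$,
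\[
|\delta_n(g_1)|=\{|\beta_a|a(1-a)+o_P(1)\}\,n\sigma^2,\qquad
|\delta_n(g_2)|=\{|\beta_a|e^{-1/2}+o_P(1)\}\,n\eta\sigma.
\]
In Construction~I we have $n\sigma^2\asymp\sqrt n\,\eps_n$, which proves (ii). Finally, $\sigma\asymp\rho_n$ in Construction~I when $\gamma\ge1/4$, and in Construction~II when $\gamma<1/4$. This proves (i).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Arias-Nicol\'as et al.(2016)]{ARS16}
Arias-Nicol\'as, J.~P., Ruggeri, F. and Su\'arez-Llorens, A. (2016). New classes of priors based on stochastic orders and distortion functions. \emph{Bayesian Analysis}, 11, 1107--1136.

\bibitem[Barbier(2019)]{B19}
Barbier, J. (2019). Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808.

\bibitem[Barron et al.(1999)]{BSW99}
Barron, A., Schervish, M.~J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Annals of Statistics}, 27, 536--561.

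\bibitem[Bellot(2026)]{B26}
Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.

\bibitem[Castillo and Rousseau(2015)]{CR15}
Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Annals of Statistics}, 43, 2353--2383.

\bibitem[Dey et al.(1996)]{DGL96}
Dey, D.~K., Ghosh, S.~K. and Lou, K.-R. (1996). On local sensitivity measures in Bayesian analysis. In \emph{Bayesian Robustness}, IMS Lecture Notes--Monograph Series, 29.

\bibitem[Di Noia et al.(2025)]{DRM}
Di Noia, A., Ruggeri, F. and Mira, A. (2025). Likelihood distortion and Bayesian local robustness. \emph{Bayesian Analysis}, 20(4). arXiv:2405.15141.

\bibitem[Ghosal et al.(2000)]{GGV00}
Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28, 500--531.

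\bibitem[Giordano and Broderick(2023)]{GB23}
Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

\bibitem[Giordano et al.(2018)]{GBJ18}
Giordano, R., Broderick, T. and Jordan, M.~I. (2018). Covariances, robustness, and variational Bayes. \emph{Journal of Machine Learning Research}, 19(51), 1--49.

\bibitem[Gustafson(1996)]{G96}
Gustafson, P. (1996). Local sensitivity of posterior expectations. \emph{Annals of Statistics}, 24, 174--195.

\bibitem[Gustafson and Wasserman(1995)]{GW95}
Gustafson, P. and Wasserman, L. (1995). Local sensitivity diagnostics for Bayesian inference. \emph{Annals of Statistics}, 23, 2153--2167.

\bibitem[Hatsell and Nolte(1971)]{HN71}
Hatsell, C. and Nolte, L. (1971). Some geometric properties of the likelihood ratio. \emph{IEEE Transactions on Information Theory}, 17, 616--618.

\bibitem[Johnson(2007)]{J07}
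Johnson, V.~E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Analysis}, 2(4).

\bibitem[Montanari(2008)]{M08}
Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 385--403.

\bibitem[Nakamura and Matsugu(2026)]{NM26}
Nakamura, F. and Matsugu, S. (2026). Measuring the influence of additional data: asymptotics of posterior loss covariance and variance in singular models. arXiv:2612.32978.

\bibitem[Rivoirard and Rousseau(2012)]{RR12}
Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Annals of Statistics}, 40, 1489--1523.

\bibitem[van der Vaart and van Zanten(2008)]{VZ08}
van der Vaart, A.~W. and van Zanten, J.~H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics}, 36, 1435--1463.
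\end{thebibliography}
\end{document}
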